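\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\XF}{\mathfrak{X}}
\newcommand{\YF}{\mathfrak{Y}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\Mac}{\mathcal{M}_{\mathrm{ac}}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\NB}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Disintegration without a closed graph]{Disintegration along multifunctions without a closed graph,\\ with applications to densities with given marginals\\ and strict stochastic order}
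\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill and MacDonald showed that a probability measure disintegrates along a multifunction with closed graph exactly when Hall's inequality holds. We determine how far closedness can be relaxed. We give a necessary and sufficient condition, a hereditary form of Hall's inequality, for all Borel multifunctions each of whose fibres is the \emph{union} of an open set and a closed set. For arbitrary Borel multifunctions, we prove that the strict form of Hall's inequality is sufficient as soon as the graph has positive product measure. As applications, we characterise the Borel sets which carry, and those which are exactly the positivity set of, a density with given marginals, and we obtain a Strassen theorem for the strict coordinatewise order on $\RB^d$. Finally, we show that our topological hypothesis is optimal. We construct a multifunction whose graph is the \emph{intersection} of an open set and a closed set and whose disintegrable measures form a complete analytic set, so that no Borel family of inequalities describes them.
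\end{abstract}

\maketitle

\section{Introduction}

The classical disintegration theorem distributes a measure over the disjoint fibres of a function. Fill and MacDonald \cite{FM} asked when it can be distributed over overlapping fibres instead. Let $(\XF,\mu)$ and $(\YF,\nu)$ be Polish probability spaces, and let $F$ assign a subset $F(x)\subseteq\YF$ to each $x\in\XF$. Write $F^{-1}B:=\{x:F(x)\cap B\neq\varnothing\}$. One seeks probability measures $\mu_y$, concentrated on the fibres $F^{-1}\{y\}$, such that
\begin{equation}\label{eq:dis}
\mu=\int\!\mu_y\,\nu(dy).
\end{equation}
Using Strassen's theorem \cite{Str}, they proved \cite[Theorem~1.1]{FM} that if $F$ is measurable and has \emph{closed graph}, then such measures exist if and only if $\mu(F^{-1}U)\geq\nu(U)$ for every open $U\subseteq\YF$.

In this paper we start from a graph that is merely Borel. The sets $F^{-1}B$ with $B$ Borel are then analytic, hence $\mu$-measurable, and the natural form of Hall's condition is
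\begin{equation}\label{H}\tag{H}
\sigma(B):=\mu(F^{-1}B)-\nu(B)\geq0\quad\text{for every Borel }B\subseteq\YF.
\end{equation}
A well-known example shows that \eqref{H} is no longer sufficient. Let $\mu=\nu$ be Lebesgue measure on $[0,1]$, and let $F(x)=[0,x)$. Then \eqref{H} holds, but a disintegration would produce two uniform random variables with $X>Y$ almost surely. In general, Kellerer's duality theorem \cite{Kel84} shows that under \eqref{H} all but an arbitrarily small part of the mass can be placed. The difficulty is to place the rest, since the limit of these approximate solutions may leave the graph.

In Section~\ref{sec:theorem} we develop a method for repairing approximate solutions so that they converge in total variation. It leads to our main result, Theorem~\ref{thm:main}, which we summarise here. Call a pair of bounded Borel functions $f:\XF\to\RB$ and $g:\YF\to\RB$ \emph{balanced} if $f(x)\geq g(y)$ whenever $y\in F(x)$ and $\int f\,d\mu=\int g\,d\nu$. Such a pair defines a smaller multifunction
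\[
F_{f,g}(x):=\{y\in F(x):f(x)=g(y)\}.
\]

\begin{theorem}\label{thm:intromain}
Suppose that $F$ has Borel graph and that each fibre $F^{-1}\{y\}$ is the union of an open set and a closed set. Then $\mu$ disintegrates along $F$ with respect to $\nu$ if and only if
\begin{equation}\label{Hs}\tag{H$^*$}
F_{f,g}\text{ satisfies \eqref{H} for every balanced pair }(f,g).
\end{equation}
\end{theorem}

The pair $f=g=0$ gives back \eqref{H}, and for closed fibres the two conditions are equivalent. In the example above, \eqref{Hs} fails for $f(x)=x$ and $g(y)=y$. The main step in the proof is the following result (Theorem~\ref{thm:strict}), which makes no topological assumption on the fibres.

\begin{theorem}\label{thm:introstrict}
Suppose that $F$ has Borel graph of positive $(\mu\times\nu)$-measure, and that \eqref{H} holds with strict inequality whenever $0<\nu(B)<1$. Then $\mu$ disintegrates along $F$ with respect to $\nu$.
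\end{theorem}

Section~\ref{sec:applications} contains applications. For \emph{every} Borel graph, Theorem~\ref{thm:ac} gives necessary and sufficient conditions for a disintegration with $\mu_y\ll\mu$. One part of it reads as follows.

\begin{theorem}\label{thm:introac}
A Borel set $E\subseteq\XF\times\YF$ is the positivity set of the $(\mu\times\nu)$-density of a coupling of $\mu$ and $\nu$ if and only if the following holds for all Borel $A$ and $B$. If $E\cap(A^c\times B)$ is null, then $\mu(A)\geq\nu(B)$, with equality only if $E\cap(A\times B^c)$ is also null.
\end{theorem}

In Section~\ref{sec:examples} we show that these results are sharp. Proposition~\ref{prop:flip} shows that Theorem~\ref{thm:intromain} fails if ``union'' is replaced by ``intersection'', and that Theorem~\ref{thm:introstrict} fails for null graphs. Theorem~\ref{thm:analytic}, summarised next, shows that further inequalities cannot remedy this.

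\begin{theorem}\label{thm:introanalytic}
There is a multifunction $F$ from the Cantor space to itself, whose graph is the intersection of an open set and a closed set, for which the measures $\mu$ that disintegrate along $F$ with respect to $\nu=\mu$ form a complete analytic set.
\end{theorem}

Section~\ref{sec:comparison} compares our results with the literature, and Section~\ref{sec:conclusion} lists open problems.

\section{The disintegration theorem for Borel multifunctions}\label{sec:theorem}

Throughout, $F$ has Borel graph $E:=\{(x,y):y\in F(x)\}$, and $E_y:=F^{-1}\{y\}$.

\begin{definition}[{\cite[Definition~2.1]{FM}}]
A \emph{disintegration of $\mu$ along $F$ with respect to $\nu$} is a measurable family $y\mapsto\mu_y$ of probability measures on $\XF$ satisfying \eqref{eq:dis}, with $\mu_y(E_y)=1$ for $\nu$-almost every $y$.
\end{definition}

A \emph{coupling} is a probability measure on $\XF\times\YF$ with marginals $\mu$ and $\nu$. As in \cite{FM}, the classical disintegration theorem and the formula $\lambda(dx,dy)=\mu_y(dx)\,\nu(dy)$ identify disintegrations along $F$ with couplings satisfying $\lambda(E)=1$. We work with couplings, and we shall need two published results.

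\begin{theorem}[{Kellerer \cite{Kel84}; see \cite[Proposition~2.1]{BGMS}}]\label{thm:kellerer}
If a Borel set $S\subseteq\XF\times\YF$ is null for every coupling, then $S\subseteq(N\times\YF)\cup(\XF\times N')$ for some Borel sets with $\mu(N)=\nu(N')=0$.
\end{theorem}

\begin{theorem}[Minimax theorem \cite{Fan}]\label{thm:minimax}
Let $\Theta$ be a compact convex subset of a Hausdorff topological vector space, and let $P$ be a convex set. If $\Phi:\Theta\times P\to\RB$ is convex and continuous in its first variable and concave in its second, then $\min_\Theta\sup_P\Phi=\sup_P\min_\Theta\Phi$.
\end{theorem}

\subsection{Potentials and cuts}

Let $\MC(E)$ be the set of finite positive measures concentrated on $E$ whose marginals are absolutely continuous with respect to $\mu$ and $\nu$. Let $\Mac(E)$ consist of those members which are absolutely continuous with respect to $\mu\times\nu$. We write $\MC$ for either family. Both are convex cones containing $(\mu\times\nu)|_E$. Both are closed in the total variation norm $\|\cdot\|$ and under multiplication by bounded nonnegative Borel functions. We write $f\ominus g$ for the function $(x,y)\mapsto f(x)-g(y)$.

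\begin{definition}
A \emph{potential} for $\MC$ is a pair $(f,g)$ of bounded Borel functions such that $f\ominus g\geq0$ holds $\lambda$-almost everywhere for every $\lambda\in\MC$. We set $D(f,g):=\int f\,d\mu-\int g\,d\nu$. A \emph{cut} is a pair $(A,B)$ of Borel sets such that $(\one_A,\one_B)$ is a potential. We set $D(A,B):=\mu(A)-\nu(B)$, and call the cut \emph{tight} if $D(A,B)=0$. We say that $\MC$ is
\begin{enumerate}
\item[(i)] \emph{Hall} if $D(A,B)\geq0$ for every cut;
\item[(ii)] \emph{irreducible} if it is Hall and every tight cut has $\nu(B)\in\{0,1\}$;
\item[(iii)] \emph{expanding} if it is Hall and $\eta(\delta)\to0$ as $\delta\downarrow0$, where
\[
\eta(\delta):=\sup\big\{\min\{\nu(B),1-\nu(B)\}:(A,B)\text{ is a cut and }D(A,B)\leq\delta\big\}.
\]
\end{enumerate}
\end{definition}

Since $\MC$ is closed under restriction, $(f,g)$ is a potential if and only if $\int f\ominus g\,d\lambda\geq0$ for all $\lambda\in\MC$. The superlevel sets of a potential are cuts, and
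\begin{equation}\label{eq:coarea}
D(f,g)=\int_{\RB}D(\{f>s\},\{g>s\})\,ds.
\end{equation}

\begin{remark}\label{rem:law}
Suppose that $\MC$ is Hall. By \eqref{eq:coarea}, every potential has $D(f,g)\geq0$. If $D(f,g)=0$, then almost all of its superlevel cuts are tight, so $f$ and $g$ have the same law. If moreover $\MC$ is irreducible, this law is a point mass.
\end{remark}

The next lemma relates cuts to the function $\sigma$ in \eqref{H}.

\begin{lemma}\label{lem:translate}
Let $\MC=\MC(E)$.
\begin{enumerate}
\item[{\rm(i)}] Any potential can be changed on null sets so that $f\ominus g\geq0$ everywhere on $E$.
\item[{\rm(ii)}] For any cut $(A,B)$ there is a Borel $B'\subseteq B$ with $\nu(B')=\nu(B)$ and $\sigma(B')\leq D(A,B)$.
\item[{\rm(iii)}] For any Borel $B$ there is a cut $(A,B)$ with $D(A,B)=\sigma(B)$.
\end{enumerate}
In particular, $\MC(E)$ is Hall if and only if \eqref{H} holds.
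\end{lemma}

\begin{proof}
The restriction of any coupling to $E$ lies in $\MC(E)$. Hence, for a potential $(f,g)$, Theorem~\ref{thm:kellerer} applies to $E\cap\{f\ominus g<0\}$ and provides null sets $N$ and $N'$. For (i), let $M$ bound $|f|$ and $|g|$, and redefine $f:=M$ on $N$ and $g:=-M$ on $N'$. For a cut, we obtain $F^{-1}(B\setminus N')\subseteq A\cup N$, which gives (ii). For (iii), take a Borel set $A\supseteq F^{-1}B$ of the same measure.
\end{proof}

\subsection{Completing partial couplings}

A \emph{partial coupling} is a member of $\MC$ whose marginals are at most $\mu$ and $\nu$. We call a partial coupling $\lambda$ \emph{extendable} if
\begin{equation}\label{eq:ext}
\int f\ominus g\,d\lambda\leq D(f,g)\quad\text{for every potential }(f,g).
\end{equation}
This says that the parts of $\mu$ and $\nu$ left unused by $\lambda$ still satisfy Hall's condition. If $\MC$ is Hall, the zero measure is extendable.

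We shall alternate between two operations. The first nearly completes an extendable partial coupling, but may destroy extendability. The second restores extendability by discarding mass.

\begin{lemma}\label{lem:fill}
If $\lambda$ is extendable and $\epsilon>0$, there is a partial coupling $\tilde\lambda\geq\lambda$ with $\|\tilde\lambda\|\geq1-\epsilon$.
\end{lemma}

\begin{proof}
Write the marginals of $\lambda$ as $(1-a)\mu$ and $(1-b)\nu$. The pairs of marginal densities of members of $\MC$ form a convex cone in $L^1(\mu)\times L^1(\nu)$. Suppose that $(a,b)$ is not in its closure. The Hahn--Banach theorem then gives bounded $f$ and $g$ such that $\int f\ominus g\,d\gamma\geq0$ for all $\gamma\in\MC$, while $\int fa\,d\mu<\int gb\,d\nu$. This is a potential violating \eqref{eq:ext}.

So some $\gamma\in\MC$ has marginal densities $a'$ and $b'$ within $\epsilon/3$ of $a$ and $b$ in $L^1$. Multiply $\gamma$ by $\min\{1,a(x)/a'(x),b(y)/b'(y)\}$. This removes mass at most $\|a'-a\|_1+\|b'-b\|_1$. The resulting measure has marginals at most $a\mu$ and $b\nu$, and mass at least $\|a\|_1-\epsilon$. Add it to $\lambda$.
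\end{proof}

For a partial coupling $\lambda$, define
\[
\Delta(\lambda):=\sup\Big\{\int\min\{f\ominus g,1\}\,d\lambda-D(f,g):(f,g)\text{ is a potential}\Big\}.
\]

\begin{lemma}\label{lem:prune}
If $\MC$ is Hall, then for every partial coupling $\lambda$ there is an extendable $\lambda'\leq\lambda$ with $\|\lambda-\lambda'\|\leq\Delta(\lambda)$.
\end{lemma}

\begin{proof}
Give $\Theta:=\{\theta\in L^2(\lambda):0\leq\theta\leq1\}$ the weak topology. Let $P$ be the convex cone of potentials, and put
\[
\Phi(\theta;f,g):=\int\big[(1-\theta)+\theta\cdot(f\ominus g)\big]\,d\lambda-D(f,g).
\]
Minimising the integrand pointwise shows that $\sup_P\min_\Theta\Phi=\Delta(\lambda)$, which is at most $\|\lambda\|$ because $D\geq0$. By Theorem~\ref{thm:minimax}, some $\theta$ satisfies $\Phi(\theta;f,g)\leq\Delta(\lambda)$ for all potentials. Put $\lambda':=\theta\lambda$. Taking $f=g=0$ gives $\|\lambda-\lambda'\|\leq\Delta(\lambda)$. Replacing $(f,g)$ by $(tf,tg)$ and letting $t\to\infty$ gives \eqref{eq:ext} for $\lambda'$.
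\end{proof}

The cap at $1$ in the definition of $\Delta$ allows us to bound it using only control of potentials \emph{in probability}. This is why no rate of expansion is needed.

\begin{lemma}\label{lem:defect}
Suppose that $\MC$ is expanding, and let $\lambda$ be a partial coupling.
\begin{enumerate}
\item[{\rm(i)}] If $\epsilon>0$ and $\|\lambda\|\geq1-\epsilon$, then $\Delta(\lambda)\leq\omega(\epsilon):=3\sqrt\epsilon+2\eta(\sqrt\epsilon)$.
\item[{\rm(ii)}] If $\lambda\neq0$, then $\Delta(\lambda)<\|\lambda\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(f,g)$ be a potential. Subtracting a common constant, we may assume that $0$ is a median of $g$. For $t>0$ put $Z_t:=\{(x,y):f(x)>t\text{ or }g(y)<-t\}$. Off $Z_t$ we have $-t\leq g(y)\leq f(x)\leq t$ almost everywhere. We claim that, for $\delta>0$,
\begin{equation}\label{eq:conc}
D(f,g)\leq\delta t\quad\Longrightarrow\quad\lambda(Z_t)\leq\delta+2\eta(\delta).
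\end{equation}
Indeed, by \eqref{eq:coarea} there are levels $s\in(0,t)$ and $s'\in(-t,0)$ whose cuts have $D\leq\delta$. Since $\nu(g>s)\leq\frac12$, we get $\nu(g>s)\leq\eta(\delta)$, and so $\mu(f>t)\leq\mu(f>s)\leq\delta+\eta(\delta)$. Since $\nu(g>s')\geq\frac12$, we get $\nu(g<-t)\leq1-\nu(g>s')\leq\eta(\delta)$. This proves \eqref{eq:conc}.

(i) Potentials with $D(f,g)>1$ contribute negative values to the supremum, so assume $D(f,g)\leq1$. Take $\delta=\sqrt\epsilon$ and $t=1/\delta$, and let $\bar f$ and $\bar g$ be the truncations of $f$ and $g$ to $[-t,t]$. They form a potential, and $D(\bar f,\bar g)\leq D(f,g)$ because the integrand in \eqref{eq:coarea} is nonnegative. The parts of $\mu$ and $\nu$ unused by $\lambda$ each have mass at most $\epsilon$. Therefore
\[
\int\min\{f\ominus g,1\}\,d\lambda
\leq\int\bar f\ominus\bar g\,d\lambda+\lambda(Z_t)
\leq D(\bar f,\bar g)+2t\epsilon+\delta+2\eta(\delta)
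\leq D(f,g)+\omega(\epsilon).
\]

(ii) Choose $\delta>0$ with $\delta+2\eta(\delta)\leq\|\lambda\|/4$. If $D(f,g)\leq\delta/4$, then \eqref{eq:conc} with $t=\frac14$ gives $\int\min\{f\ominus g,1\}\,d\lambda\leq\frac34\|\lambda\|$. Any other potential contributes at most $\|\lambda\|-\delta/4$.
\end{proof}

\begin{proposition}\label{prop:expanding}
If $\MC$ is expanding, then it contains a coupling. Moreover, for each $m\in\MC$ it contains a coupling $\lambda$ with $m\ll\lambda$.
\end{proposition}

\begin{proof}
Let $\gamma$ be extendable (for instance, $\gamma=0$), and let $\kappa>0$. Choose $\epsilon_k\in(0,1)$ with $\sum_{k\geq1}\omega(\epsilon_k)<\kappa$, and put $\lambda_0':=\gamma$. Given an extendable $\lambda'_{k-1}$, Lemma~\ref{lem:fill} provides a partial coupling $\lambda_k\geq\lambda'_{k-1}$ of mass at least $1-\epsilon_k$. Lemmas~\ref{lem:prune} and~\ref{lem:defect}(i) then provide an extendable $\lambda'_k\leq\lambda_k$ with $\|\lambda_k-\lambda_k'\|\leq\omega(\epsilon_k)$. Since
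\[
\|\lambda_{k+1}-\lambda'_k\|\leq1-\|\lambda'_k\|\leq\epsilon_k+\omega(\epsilon_k)\leq2\omega(\epsilon_k),
\]
the sequence $(\lambda_k)$ converges in total variation. Its limit $\lambda\in\MC$ is a partial coupling of mass $1$, hence a coupling. We also have
\begin{equation}\label{eq:keep}
\gamma\leq\lambda+\xi,\qquad\text{where }\xi:=\sum_{k\geq1}(\lambda_k-\lambda'_k)\text{ satisfies }\|\xi\|<\kappa.
\end{equation}

Next let $m'\in\MC$ be nonzero, with marginal densities $a$ and $b$. Multiplying $m'$ by $\min\{1,1/a(x),1/b(y)\}$ gives a nonzero partial coupling. By Lemmas~\ref{lem:prune} and~\ref{lem:defect}(ii), there is a nonzero extendable $\gamma\leq m'$. Run the construction with this $\gamma$ and with $\kappa=\|\gamma\|$. By \eqref{eq:keep}, the resulting coupling is not singular with respect to $\gamma$, and hence not singular with respect to $m'$.

Finally, fix $m\in\MC$. For a coupling $\lambda\in\MC$, let $S_\lambda$ be the positivity set of the density of the $m$-absolutely continuous part of $\lambda$. Countable convex combinations of couplings in $\MC$ are couplings in $\MC$, so some $\lambda$ maximises $m(S_\lambda)$. If $m':=m|_{S_\lambda^c}$ were nonzero, averaging $\lambda$ with the coupling from the previous paragraph would increase $m(S_\lambda)$. Hence $m\ll\lambda$.
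\end{proof}

\begin{lemma}\label{lem:compact}
If $\MC$ is irreducible and $(\mu\times\nu)(E)>0$, then $\MC$ is expanding.
\end{lemma}

\begin{proof}
Otherwise there are cuts with $D(A_k,B_k)\to0$ and $\nu(B_k)\to c\in(0,1)$. Pass to a subsequence along which $\one_{A_k}\to f$ and $\one_{B_k}\to g$ in the weak-$*$ topologies of $L^\infty(\mu)$ and $L^\infty(\nu)$. Every $\lambda\in\MC$ has absolutely continuous marginals, so $\int f\ominus g\,d\lambda=\lim_k\int\one_{A_k}\ominus\one_{B_k}\,d\lambda\geq0$. Thus $(f,g)$ is a potential, and $D(f,g)=0$. By Remark~\ref{rem:law}, $f=c$ and $g=c$ almost everywhere.

Functions of the form $u(x)v(y)$ span a dense subspace of $L^1(\mu\times\nu)$. Hence $\one_{A_k^c\times B_k}$ converges weak-$*$ to the constant $(1-c)c$, and
\[
(\mu\times\nu)\big(E\cap(A_k^c\times B_k)\big)\longrightarrow(1-c)c\,(\mu\times\nu)(E)>0.
\]
But the left side vanishes for every $k$, because $(A_k,B_k)$ is a cut and $(\mu\times\nu)|_E\in\MC$.
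\end{proof}

\begin{theorem}\label{thm:strict}
Let $F$ have Borel graph $E$ and satisfy \eqref{H}. Suppose that either
\begin{enumerate}
\item[{\rm(i)}] $\inf\{\sigma(B):\epsilon\leq\nu(B)\leq1-\epsilon\}>0$ for every $\epsilon>0$; or
\item[{\rm(ii)}] $\sigma(B)>0$ whenever $0<\nu(B)<1$, and $(\mu\times\nu)(E)>0$.
\end{enumerate}
Then $\mu$ disintegrates along $F$ with respect to $\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:translate}(ii), $\MC(E)$ is expanding in case (i) and irreducible in case (ii). In case (ii) it is therefore expanding by Lemma~\ref{lem:compact}. Apply Proposition~\ref{prop:expanding}.
\end{proof}

\subsection{Necessary and sufficient conditions}

To deal with equality in \eqref{H}, we split the problem along its tight cuts. This is a measurable version of the Dulmage--Mendelsohn decomposition of a bipartite graph \cite{DM}.

Suppose that $\MC$ is Hall. Since $L^1(\nu)$ is separable, we can choose tight cuts $(A_j,B_j)$, $j\geq1$, such that $\inf_j\nu(B\triangle B_j)=0$ for every tight cut $(A,B)$. Put
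\begin{equation}\label{eq:DM}
f:=\sum_j3^{-j}\one_{A_j},\qquad g:=\sum_j3^{-j}\one_{B_j},\qquad \XF_t:=\{f=t\},\qquad\YF_t:=\{g=t\}.
\end{equation}
Then $(f,g)$ is a potential with $D(f,g)=0$, so $f$ and $g$ have a common law $\rho$. The value $g(y)$ determines every $\one_{B_j}(y)$. Consequently, for every tight cut $(A,B)$ and every $t$,
\begin{equation}\label{eq:nosplit}
\nu(B\cap\YF_t)\in\{0,\nu(\YF_t)\}.
\end{equation}
Finally, let
\[
I:=\{t:(\mu\times\nu)(E\cap(\XF_t\times\YF_t))>0\}.
\]
Each $t\in I$ is an atom of $\rho$, so $I$ is countable.

\begin{lemma}\label{lem:blocks}
Let $t$ be an atom of $\rho$, and let $\MC^t$ be defined as $\MC$ is, with $\mu$ and $\nu$ conditioned on $\XF_t$ and $\YF_t$. Then $\MC^t$ is irreducible. If $t\in I$, there is $\lambda^t\in\MC$ with marginals $\mu|_{\XF_t}$ and $\nu|_{\YF_t}$ such that $(\mu\times\nu)|_{E\cap(\XF_t\times\YF_t)}\ll\lambda^t$.
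\end{lemma}

\begin{proof}
The family $\MC^t$ consists of the members of $\MC$ concentrated on $\XF_t\times\YF_t$. Let $(A,B)$ be a cut for $\MC^t$. We may assume that $A\subseteq\XF_t$ and $B\subseteq\YF_t$. We claim that
\[
(A',B'):=(A\cup\{f>t\},\,B\cup\{g>t\})
\]
is a cut for $\MC$. Let $\lambda\in\MC$. For $\lambda$-almost every $(x,y)$ with $y\in B'$ we have $f(x)\geq g(y)\geq t$. If $f(x)>t$, then $x\in A'$. Otherwise $(x,y)\in\XF_t\times B$, and almost every such pair has $x\in A$. This proves the claim.

Now $\mu(A)-\nu(B)=D(A',B')\geq0$. If equality holds, then \eqref{eq:nosplit} applied to $B'$ gives $\nu(B)\in\{0,\nu(\YF_t)\}$. Since $\mu(\XF_t)=\nu(\YF_t)$, this shows that $\MC^t$ is irreducible. The last assertion follows from Lemma~\ref{lem:compact} and Proposition~\ref{prop:expanding}.
\end{proof}

The levels outside $I$ will be handled by the known result for closed fibres (see \cite{Art,Kel84}), whose short proof we include. Fix a countable base $(U_k)$ of $\XF$.

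\begin{lemma}\label{lem:closed}
Let $C\subseteq\XF\times\YF$ be a Borel set with closed fibres $C_y$. If $\MC(C)$ is Hall, then it contains a coupling.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fill} gives partial couplings $\lambda_j$ on $C$ with $\|\lambda_j\|\to1$. Their marginals are dominated by $\mu$ and $\nu$, so along a subsequence they converge weakly to a coupling $\lambda$. By the same domination, approximating indicators in $L^1(\mu)$ and $L^1(\nu)$ by continuous $[0,1]$-valued functions shows that $\lambda_j(U\times W)\to\lambda(U\times W)$ for all measurable $U$ and $W$. The sets $W_k:=\{y:U_k\cap C_y=\varnothing\}$ are coanalytic, hence $\nu$-measurable, and the complement of $C$ is $\bigcup_kU_k\times W_k$. Each of these rectangles is null for every $\lambda_j$, and hence for $\lambda$.
\end{proof}

\begin{theorem}[Disintegration theorem]\label{thm:main}
Let $F$ have Borel graph. If $\mu$ disintegrates along $F$ with respect to $\nu$, then \eqref{Hs} holds. The converse is true whenever each fibre of $F$ is the union of an open set and a closed set.
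\end{theorem}

\begin{proof}
Write $E_{f,g}$ for the graph of $F_{f,g}$. Let $\lambda$ be a coupling on $E$, and let $(f,g)$ be balanced. Then $f\ominus g$ is nonnegative on $E$ and has $\lambda$-integral zero, so $\lambda(E_{f,g})=1$. Hence
\[
\nu(B)=\lambda\big(E_{f,g}\cap(\XF\times B)\big)\leq\mu(F_{f,g}^{-1}B)
\]
for every Borel $B$, which is \eqref{Hs}.

For the converse, we first separate the open and closed parts of the fibres. The sets $\{y:U_k\subseteq E_y\}$ are coanalytic, so there is a conull Borel set $\YF'$ on which their traces $V_k$ are all Borel. Put
\begin{equation}\label{eq:GC}
G:=\bigcup_kU_k\times V_k,\qquad C:=\big(E\cap(\XF\times\YF')\big)\setminus G.
\end{equation}
For $y\in\YF'$, the fibre $G_y$ is the interior of $E_y$. If $E_y=O\cup K$ with $O$ open and $K$ closed, then $C_y=K\setminus G_y$. So $C$ is a Borel set with closed fibres.

Assume \eqref{Hs}. Then \eqref{H} holds, so $\MC:=\MC(E)$ is Hall. Take $(f,g)$ from \eqref{eq:DM}, and use Lemma~\ref{lem:translate}(i) to change it on null sets into a balanced pair. This alters the sets $\XF_t$ and $\YF_t$ only by null sets, and so affects neither $\rho$, nor $I$, nor Lemma~\ref{lem:blocks}. That lemma provides a measure $\lambda^t$ on $E$ for each $t\in I$. It remains to couple the restrictions of $\mu$ and $\nu$ to
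\[
\XF_*:=\{f\notin I\}\quad\text{and}\quad\YF_*:=\{g\notin I\}.
\]
These sets have the same mass, which we may assume is positive. Put $E_*:=E_{f,g}\cap(\XF_*\times\YF_*)$.

We claim that $E_*\setminus C$ is covered by countably many rectangles, each with a null side. Apart from a subset of $\XF\times(\YF\setminus\YF')$, it is contained in $G$. Consider a nonempty rectangle $U_k\times V_k\subseteq E$, and let $t:=\inf_{U_k}f$. Then $f\geq t$ on $U_k$ and $g\leq t$ on $V_k$, so
\[
(U_k\times V_k)\cap E_{f,g}=(U_k\cap\XF_t)\times(V_k\cap\YF_t)\subseteq E\cap(\XF_t\times\YF_t).
\]
If this set meets $E_*$, then $t\notin I$. In that case it is a $(\mu\times\nu)$-null rectangle, and so has a null side. This proves the claim.

For the rest of the proof, condition $\mu$ and $\nu$ on $\XF_*$ and $\YF_*$. If $B\subseteq\YF_*$, then $F_{f,g}^{-1}B\subseteq\XF_*$. So \eqref{Hs} shows that the multifunction with graph $E_*$ satisfies \eqref{H} for the conditioned measures, and $\MC(E_*)$ is Hall. By the claim, $\MC(E_*)\subseteq\MC(C)$. Every cut for $\MC(C)$ is therefore a cut for $\MC(E_*)$, so $\MC(C)$ is Hall. Lemma~\ref{lem:closed} gives a coupling of the conditioned measures on $C\subseteq E$. Multiplying it by $1-\rho(I)$ and adding $\sum_{t\in I}\lambda^t$ gives a coupling of the original measures on $E$.
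\end{proof}

\begin{remark}
For closed fibres, Lemma~\ref{lem:closed} and the first half of Theorem~\ref{thm:main} show that \eqref{H} implies \eqref{Hs}. For a closed graph, it is enough to test \eqref{H} on open sets. Indeed, if $K\subseteq\YF$ is compact and $K_j$ is its open $1/j$-neighbourhood, then $F^{-1}K=\bigcap_jF^{-1}K_j$, and inner regularity of $\nu$ completes the argument. So in this case Theorem~\ref{thm:main} reduces to \cite[Theorem~1.1]{FM}.
\end{remark}

\section{Applications}\label{sec:applications}

We give three applications. The first two hold for every Borel graph.

\subsection{Stable disintegrability}

Condition \eqref{H} becomes exact if it is required to survive small perturbations of $\nu$.

\begin{corollary}
Let $F$ have Borel graph, and let $0<c\leq1$. Then $\mu$ disintegrates along $F$ with respect to every probability measure $\nu'\ll\nu$ with $\|d\nu'/d\nu-1\|_\infty<c$ if and only if
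\[
\sigma(B)\geq c\min\{\nu(B),\nu(B^c)\}\quad\text{for every Borel }B.
\]
\end{corollary}

\begin{proof}
Write $h(B):=\min\{\nu(B),\nu(B^c)\}$, and let $0\leq c'<c$. The maximum of $\nu'(B)$ subject to $\|d\nu'/d\nu-1\|_\infty\leq c'$ is $\nu(B)+c'h(B)$. Necessity follows from \eqref{H} for $\nu'$, on letting $c'\uparrow c$. Conversely, the stated inequality and $\nu'\leq2\nu$ give
\[
\mu(F^{-1}B)-\nu'(B)\geq(c-c')h(B)\geq\tfrac12(c-c')\min\{\nu'(B),\nu'(B^c)\},
\]
so Theorem~\ref{thm:strict}(i) applies to $\nu'$.
\end{proof}

\subsection{Densities with given marginals}

Call a pair of Borel sets $(A,B)$ an \emph{essential cut} if $(\mu\times\nu)(E\cap(A^c\times B))=0$. These are exactly the cuts for $\Mac(E)$. Call a family of Borel subsets of $\YF$ \emph{atomic} if there is a countable Borel partition of $\YF$ such that each member of the family is, up to a null set, a union of cells.

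\begin{theorem}\label{thm:ac}
Let $F$ have Borel graph $E$.
\begin{enumerate}
\item[{\rm(i)}] There is a disintegration with $\mu_y\ll\mu$ for almost every $y$ if and only if every essential cut has $\mu(A)\geq\nu(B)$, and the sets $B$ occurring in cases of equality form an atomic family.
\item[{\rm(ii)}] There is a disintegration with $\mu_y$ equivalent to $\mu|_{E_y}$ for almost every $y$ if and only if every essential cut has $\mu(A)\geq\nu(B)$, with equality only if $(\mu\times\nu)(E\cap(A\times B^c))=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\MC=\Mac(E)$. Part (i) asks for a coupling in $\MC$, and part (ii) for a coupling equivalent to $(\mu\times\nu)|_E$. If $\lambda\in\MC$ is a coupling and $(A,B)$ is a cut, then $\mu(A)-\nu(B)=\lambda(A\times B^c)$. This proves necessity in (ii). It also allows us to assume from now on that $\MC$ is Hall, and to use the notation of \eqref{eq:DM}. Let $R$ be the set of $y$ for which $g(y)$ is not an atom of $\rho$. By Fubini's theorem,
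\begin{equation}\label{eq:diffuse}
(\mu\times\nu)\{(x,y):f(x)=g(y),\ y\in R\}=0.
\end{equation}
Note also that every atom $t$ of $\rho$ lies in $I$. Otherwise $(\varnothing,\YF_t)$ would be a cut for $\MC^t$, which is Hall by Lemma~\ref{lem:blocks}.

(i) A coupling in $\MC$ is concentrated on $\{f\ominus g=0\}$, because $D(f,g)=0$. If one exists, \eqref{eq:diffuse} gives $\nu(R)=0$, and \eqref{eq:nosplit} shows that the family is atomic. Conversely, if the family is atomic, then $g$ is almost everywhere constant on each cell, so $\nu(R)=0$. Then $\sum_{t\in I}\lambda^t$ is a coupling in $\MC$.

(ii) Under the stated condition, $\one_{A_j}(x)=\one_{B_j}(y)$ almost everywhere on $E$ for each $j$. Thus $f\ominus g=0$ almost everywhere on $E$. By \eqref{eq:diffuse}, $(\varnothing,R)$ is a cut, so $\nu(R)=0$. The sets $\XF_t\times\YF_t$ with $t\in I$ therefore cover almost all of $E$. By Lemma~\ref{lem:blocks}, $\sum_{t\in I}\lambda^t$ is a coupling equivalent to $(\mu\times\nu)|_E$.
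\end{proof}

Part (ii) is Theorem~\ref{thm:introac}. Part (i) gives a simpler form of our criterion when the fibres are open.

\begin{corollary}\label{cor:open}
Let $F$ have Borel graph and open fibres. Then $\mu$ disintegrates along $F$ with respect to $\nu$ if and only if \eqref{H} holds and $\{B:\sigma(B)=0\}$ is atomic. In that case one can take $\mu_y\ll\mu$.
\end{corollary}

\begin{proof}
By \eqref{eq:GC}, outside a null set of $y$ the graph is a countable union of Borel rectangles. The same is then true of $E\cap(A^c\times B)$. Since a null rectangle has a null side, $\MC(E)$ and $\Mac(E)$ have the same cuts. By Lemma~\ref{lem:translate}, the stated condition is therefore that of Theorem~\ref{thm:ac}(i).

It remains to turn an arbitrary coupling on $E$ into an absolutely continuous one. Write it as a countable sum of nonzero measures, each carried by a rectangle contained in $E$. Replace each summand by the product of its marginals divided by its mass.
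\end{proof}

\subsection{Strict stochastic order}

For $x,y\in\RB^d$, write $x>y$ if $x_i>y_i$ for all $i$. A set $U$ is an \emph{upper set} if $U+[0,\infty)^d\subseteq U$.

\begin{corollary}
Let $\mu$ and $\nu$ be absolutely continuous probability measures on $\RB^d$. Let $\Gamma$ be the closure of the union of the boundaries of all open upper sets $U$ with $\mu(U)=\nu(U)$. There exist $X\sim\mu$ and $Y\sim\nu$ with $X>Y$ almost surely if and only if $\mu(U)\geq\nu(U)$ for every open upper set $U$ and $\nu(\Gamma)=0$.
\end{corollary}

\begin{proof}
Let $F(x):=\{y:y<x\}$. If $U$ is an open upper set and $z\in\partial U$, then
\begin{equation}\label{eq:orthants}
\{w:w>z\}\subseteq U\quad\text{and}\quad\{w:w<z\}\cap U=\varnothing.
\end{equation}
In particular, $\partial U$ meets each line parallel to $(1,\dots,1)$ at most once, so it is Lebesgue-null. Also $F^{-1}U=U$. For any $B$, the set $F^{-1}B$ is an open upper set whose closure contains $B$. It follows that \eqref{H} is equivalent to the stated inequalities. It also follows that, under \eqref{H}, the sets with $\sigma(B)=0$ are, up to $\nu$-null sets, the open upper sets with $\mu(U)=\nu(U)$. By Corollary~\ref{cor:open}, we need only show that these upper sets form an atomic family if and only if $\nu(\Gamma)=0$.

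Suppose that $\nu(\Gamma)=0$. Each of the countably many components of $\Gamma^c$ lies inside or outside each such $U$, so the family is atomic.

Conversely, take a partition witnessing atomicity. For $\nu$-almost every $y$, with cell $P$, the point $y$ is a Lebesgue density point of the part of $P$ on which $\nu$ has positive density. Then $P\cap\{w>z\}$ and $P\cap\{w<z\}$ have positive $\nu$-measure for $z=y$, and hence for all $z$ in a neighbourhood of $y$. By \eqref{eq:orthants}, no such $z$ lies on the boundary of a member of the family. So $y\notin\Gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

Call a set \emph{locally closed} if it is the intersection of an open set and a closed set. Both of our examples have locally closed graph and countable fibres.

\subsection{Strict inequality without a disintegration}

\begin{proposition}\label{prop:flip}
Let $\mu=\nu$ be the fair coin-tossing measure on $\{0,1\}^{\NB}$. Let $F(x)$ consist of the sequences obtained from $x$ by changing exactly two $0$s to $1$s and exactly one $1$ to a $0$, at three distinct coordinates. Then $F$ has locally closed graph and satisfies \eqref{Hs}, and $\sigma(B)>0$ whenever $0<\nu(B)<1$. However, $\mu$ does not disintegrate along $F$ with respect to $\nu$.
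\end{proposition}

\begin{proof}
Having at most two changes upwards and at most one downwards is a closed condition on $(x,y)$. Differing in at least three coordinates is an open condition. So $E$ is locally closed.

Under any coupling, each $y_k-x_k$ has mean zero. On $E$ we have $\sum_k|y_k-x_k|=3$ and $\sum_k(y_k-x_k)=1$. By Fubini's theorem, no coupling is concentrated on $E$.

Let $\tau_k$ flip the $k$th coordinate. For a Borel set $B$, let $B^*$ be the set of $z\in B$ such that, for each $b\in\{0,1\}$, infinitely many $k$ satisfy $z_k=b$ and $\tau_kz\in B$. Approximation by finite unions of cylinders gives $\mu(B\triangle\tau_kB)\to0$. Applying the Borel--Cantelli lemmas along a subsequence on which these measures are summable, we get $\mu(B\setminus B^*)=0$. Hence $B^{***}$ also has full measure in $B$.

Starting from $z\in B^{***}$, we can make up to three successive flips without leaving $B$, in any prescribed directions and at arbitrarily large distinct coordinates. So $z\in F^{-1}B$. Likewise $\tau_kz\in F^{-1}B$ for every $k$: flip coordinate $k$ first, and then make the two remaining flips. Thus, up to a null set,
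\[
F^{-1}B\supseteq B\cup\bigcup_k\tau_kB.
\]
This gives \eqref{H}. If $\sigma(B)=0$, then $B$ is almost invariant under every $\tau_k$, so $\nu(B)\in\{0,1\}$ by Kolmogorov's zero--one law.

Hence $\MC(E)$ is irreducible. By Remark~\ref{rem:law}, the two functions in a balanced pair are almost everywhere equal to the same constant. Therefore $\MC(E_{f,g})=\MC(E)$, and \eqref{Hs} follows from Lemma~\ref{lem:translate}.
\end{proof}

\subsection{A multifunction with no criterion of Hall type}

Let $S$ be the set of finite sequences of natural numbers, and write $t\prec s$ if $t$ is a proper prefix of $s$. A \emph{tree} is a subset of $S$ closed under taking prefixes. The trees form a closed subset of $\{0,1\}^S$, and those with an infinite branch form a complete analytic set \cite[Theorem~27.1]{Kec}. A complete analytic set is not coanalytic.

Let $\XF=\YF=\{0,1\}^S$. For $s\in S$, let $E^s$ be the set of pairs $(x,y)$ such that
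\[
(x_s,y_s)=(0,1),\qquad(x_t,y_t)=(1,0)\text{ for all }t\prec s,\qquad x_t=y_t\text{ for all other }t.
\]
Such a pair represents the addition of $1$ in binary, with the carry travelling from the root to $s$. Let $F$ have graph $E:=\bigcup_sE^s$. Give the space $\mathcal P(\XF)$ of probability measures its weak topology.

\begin{theorem}\label{thm:analytic}
The graph $E$ is locally closed, and
\[
\mathcal D:=\{\mu\in\mathcal P(\XF):\mu\text{ disintegrates along }F\text{ with respect to }\mu\}
\]
is complete analytic. In particular, there is no Polish space $Z$ and Borel function $\Psi:\mathcal P(\XF)\times Z\to\RB$ for which $\mathcal D=\{\mu:\Psi(\mu,z)\geq0\text{ for all }z\in Z\}$.
\end{theorem}

\begin{proof}
The set $O^s:=\{x_s=0,\ y_s=1\}$ is clopen. It contains the closed set $E^s$ and is disjoint from $E^t$ for $t\neq s$. So the $E^s$ are disjoint, and
\[
E=\Big(\bigcup_sO^s\Big)\cap\bigcap_s\big(E^s\cup(O^s)^c\big)
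\]
is locally closed. The probability measures on $E$ with equal marginals form a Borel set. Since $\mathcal D$ is a continuous image of that set, it is analytic.

For a tree $T$, let $\mu_T$ make the coordinates in $T$ independent fair bits and set all other coordinates to $0$. The map $T\mapsto\mu_T$ is continuous. It suffices to show that $\mu_T\in\mathcal D$ if and only if $T$ has an infinite branch.

Suppose that $s_0\prec s_1\prec\cdots$ is a branch of $T$, with $s_k$ of length $k$. For $\mu_T$-almost every $x$ there is a least $k$ with $x_{s_k}=0$. Let $\phi(x)$ be obtained by flipping the coordinates $s_0,\dots,s_k$. This is the binary adding machine along the branch, so it preserves $\mu_T$. Since $(x,\phi(x))\in E^{s_k}$, we get $\mu_T\in\mathcal D$.

Conversely, let $\lambda$ be a measure on $E$ with both marginals $\mu_T$, and put $q(s):=\lambda(E^s)$. Then $\sum_sq(s)=1$, and $q(s)>0$ forces $s\in T$. For every $s$,
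\[
0=\int(y_s-x_s)\,d\lambda=q(s)-\sum_{t:\,s\prec t}q(t).
\]
So each $s$ with $q(s)>0$ has a proper extension $t$ with $q(t)>0$. Iterating produces an infinite branch of $T$.

The last assertion holds because a set of the stated form is coanalytic.
\end{proof}

This makes the hypothesis of Theorem~\ref{thm:main} optimal in the following sense.

\begin{corollary}
Let $\mathcal C$ be a class of Borel subsets of Cantor spaces that is closed under continuous preimages. Then \eqref{Hs} characterises disintegrability, for all $\mu$ and $\nu$ and all multifunctions between Cantor spaces with graph in $\mathcal C$, if and only if every member of $\mathcal C$ is the union of an open set and a closed set.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, suppose that $W\in\mathcal C$ is not such a union, and let $E$ be the graph in Proposition~\ref{prop:flip}. By Wadge's lemma \cite[Theorem~21.14]{Kec}, either $E$ is a continuous preimage of $W$, or $W$ is a continuous preimage of $E^c$. The second alternative is impossible, because $E^c$ is the union of an open set and a closed set. So $E\in\mathcal C$.
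\end{proof}

\section{Comparison with existing results}\label{sec:comparison}

The closest earlier work is that of Strassen \cite{Str}, Artstein \cite{Art} and Kellerer \cite{Kel84}. Strassen's theorem treats closed graphs. The extension to closed fibres, in the language of selections of random sets, goes back to Artstein. Kellerer's duality theory covers all Borel graphs, and shows that \eqref{H} is equivalent to $\sup_\lambda\lambda(E)=1$, the supremum being over couplings. In these works exact existence comes from compactness, which requires some form of closedness. Lemmas~\ref{lem:translate}, \ref{lem:fill} and~\ref{lem:closed} belong to this theory, and we claim no novelty for them. Our results concern attainment of the supremum when compactness is unavailable. To our knowledge, Theorems~\ref{thm:strict}, \ref{thm:main}, \ref{thm:ac} and~\ref{thm:analytic} are new.

For densities with given marginals, the classical criteria \cite{Kel61,Str} decide whether there is a solution below a \emph{prescribed} integrable bound. See \cite{Lov} for the related theory of flows with finite capacity measures. Theorem~\ref{thm:ac} involves no bound and refers only to the set $E$. When $\XF$ and $\YF$ are finite, its part (ii) is Brualdi's description \cite{Bru} of the zero patterns of nonnegative matrices with given row and column sums.

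Besides the decomposition of \cite{DM}, two ideas in our proofs have precedents. Lyons and Nazarov \cite{LN} construct measurable perfect matchings in bounded-degree graphs by making summable repairs, using linear expansion to find short augmenting paths. We seek only fractional matchings, and Lemmas~\ref{lem:prune} and~\ref{lem:defect} take the place of augmenting paths. This allows arbitrary fibres and arbitrarily weak expansion. Lemma~\ref{lem:compact} is an analogue, for Hall's condition, of the fact that an irreducible kernel cannot be split into two large parts with arbitrarily little weight between them \cite{BBCR}.

\section{Conclusion and open problems}\label{sec:conclusion}

Disintegrability is decided by \eqref{H} for closed fibres, and by \eqref{Hs} for fibres that are unions of an open set and a closed set. For locally closed graphs, no Borel family of inequalities decides it in general. Our proof of the last fact uses infinitely many independent coordinates, which suggests the following question.

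\begin{problem}
If $E\subseteq\RB^d\times\RB^d$ is semialgebraic, is the set of pairs $(\mu,\nu)$ admitting a coupling on $E$ a Borel set?
\end{problem}

Our positive results rely on \eqref{eq:coarea}, which is special to two marginals.

\begin{problem}
Which Borel subsets of a product of three probability spaces carry a density with the three given marginals?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Art} Z.~Artstein. Distributions of random sets and random selections. \emph{Israel J. Math.}, 46:313--324, 1983.

\bibitem{BGMS} M.~Beiglb\"ock, M.~Goldstern, G.~Maresch, and W.~Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.}, 256:1907--1927, 2009.

\bibitem{BBCR} B.~Bollob\'as, C.~Borgs, J.~Chayes, and O.~Riordan. Percolation on dense graph sequences. \emph{Ann. Probab.}, 38:150--183, 2010.

\bibitem{Bru} R.~A. Brualdi. Convex sets of non-negative matrices. \emph{Canad. J. Math.}, 20:144--157, 1968.

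\bibitem{DM} A.~L. Dulmage and N.~S. Mendelsohn. Coverings of bipartite graphs. \emph{Canad. J. Math.}, 10:517--534, 1958.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{FM} J.~A. Fill and L.~E. MacDonald. Disintegration theorem for multifunctions, with applications to empirical Wasserstein distances and average-case statistical bounds. arXiv:2507.01236, 2025.

\bibitem{Kec} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Kel61} H.~G. Kellerer. Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen. \emph{Math. Ann.}, 144:323--344, 1961.

\bibitem{Kel84} H.~G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 67:399--432, 1984.

\bibitem{Lov} L.~Lov\'asz. Flows on measurable spaces. \emph{Geom. Funct. Anal.}, 31:402--437, 2021.

\bibitem{LN} R.~Lyons and F.~Nazarov. Perfect matchings as IID factors on non-amenable groups. \emph{European J. Combin.}, 32:1115--1125, 2011.

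\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
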